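\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Interpolated Quantile Estimators: A Sharp Rate of Normal Approximation without Smoothness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolated quantile estimators minimize the check loss plus $h$ times a quadratic, Huber, or bisquare loss. Maanan, Dermoune, El Ghini and Ounaissi (2026) proved their asymptotic normality, without a rate. We determine the rate at almost every quantile level, under weaker assumptions. For an arbitrary density, with finite variance in the quadratic case only, the Kolmogorov errors $\Delta_n$ of the suitably scaled estimator and of a Studentized version satisfy $\sum_n\Delta_n^2/n<\infty$ at almost every level. A non-asymptotic inequality with an absolute constant bounds the integral of this series over all levels. For the quadratic interpolation the bound is $C\{1+\log(1+h\sigma_Y)+\mathrm{KL}\}$, where $\sigma_Y^2$ is the variance of the data and $\mathrm{KL}$ is their relative entropy with respect to the matching normal law. For the scaled estimator these results are optimal. Every square-summable sequence of errors along the sample sizes $4^j$ is eventually exceeded, at almost every level, for some continuous positive density, and both terms of the bound have the correct order. Scaling by the asymptotic standard deviation does not attain this rate.
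\end{abstract}
\par\noindent\textbf{MSC2020 subject classifications:} 62G30, 62G20, 62E17, 60F05.

\section{Introduction}

Inference on quantiles usually rests on a normal approximation, and the conditions for its validity are well understood. \citet{Smirnov} found the domains of attraction of sample quantiles, \citet{Huber} proved asymptotic normality for location M-estimators, and \citet{Ferger} gave necessary and sufficient conditions for minimizers of convex criteria. \citet{MDEO} studied the estimators obtained by adding a multiple $h$ of the quadratic, Huber, or bisquare loss to the check loss at level $\tau$. Their main theorem says that the quadratic interpolation estimator is asymptotically normal if the variance is finite and the density is continuous, and positive at the target. These results do not say how fast the limit is approached.

The known rates require smoothness. \citet{Reiss} obtained the rate $n^{-1/2}$ for sample quantiles when the density has a bounded derivative, \citet{LS} obtained this rate for dependent data, and \citet{HS} treated Studentized quantiles of smooth distributions. For the sample mean, by contrast, there is a rate that needs only the hypothesis of the central limit theorem. \citet{FKK} showed that the Kolmogorov errors satisfy $\sum_n\Delta_n/n<\infty$ whenever the variance is finite, provided the scaling uses truncated variances. With the true variance this can fail \citep{Heyde}.

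We prove a theorem of this kind for interpolated quantile estimators. First, for every density and almost every level, we show that $\sum_n\Delta_n^2/n<\infty$. This holds for all three losses, including the global minimizer of the non-convex bisquare criterion, and also for a Studentized statistic with no bandwidth to choose. Second, we bound the integral of this series over $\tau\in(0,1)$ by an entropy, with an absolute constant and explicit dependence on $h$. Third, we show that square summability describes the possible rates exactly, even under the assumptions of \citet{MDEO}. Finally, we show that each term of the entropy bound has the correct order. We know of no earlier result of this type, even for ordinary sample quantiles.

The proof borrows several ideas. A comparison argument in the spirit of \citet{Topkis} places the estimator on the population quantile curve at a random level. The error of the normal approximation is then governed by the distance of this curve from a straight line at scale $n^{-1/2}$. Square summability of such distances over scales is a known phenomenon in harmonic analysis \citep{Dorronsoro,Jones,Orponen}, and its link with logarithmic integrals goes back to \citet{FKP} and \citet{Buckley}. We prove the version we need from scratch. The truncation of the score uses the function introduced by \citet{Klass}.

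Section~\ref{sec:def} defines the estimators, and Section~\ref{sec:rep} studies the quantile curve. Section~\ref{sec:main} contains the main theorem and Section~\ref{sec:opt} the lower bounds. The two longer arguments are in the appendices.

\section{Interpolated quantile estimators}\label{sec:def}

\subsection{Definition and first-order condition}

Let $Y_1,\dots,Y_n$ be independent copies of a non-degenerate random variable $Y$ with distribution function $F$, and let $F_n$ be the empirical distribution function. Fix $h\ge0$. Let $\rho$ be the quadratic, Huber, or bisquare loss, whose derivative $\psi(u)$ is respectively
\[
u,\qquad \max\{-k,\min\{u,k\}\},\qquad u(1-u^2/k^2)^2\one_{\{|u|\le k\}}.
\]
In the quadratic case we assume $\sigma_Y^2=\operatorname{Var}Y<\infty$ and put $\kappa=\sigma_Y$. In the other two cases we assume nothing and put $\kappa=k>0$. Set
\[
V=1+2h\kappa,\qquad d(\tau)=\min\{\tau,1-\tau\}.
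\]
If $\E|Y|<\infty$, write $m=\E Y$ and $\nu=\E|Y-m|$. The letters $C,c$ denote positive absolute constants that may change from line to line. For an interval $I=[x,x']$ and a function $Q$, we write $Q[I]=Q(x')-Q(x)$, and $I_-,I_+$ denote the left and right halves of $I$.

With $\rho_t(u)=u(t-\one_{\{u<0\}})$, let $\hat q(t)$, $0<t<1$, be any global minimizer of
\[
x\longmapsto\frac1n\sum_{i=1}^n\bigl\{\rho_t(Y_i-x)+h\rho(Y_i-x)\bigr\},
\]
chosen measurably in $(t,Y_1,\dots,Y_n)$. Define $g(v)=\one_{\{v\ge0\}}+h\psi(v)$ and
\[
G(x)=\E g(x-Y),\qquad G_n(x)=\frac1n\sum_{i=1}^ng(x-Y_i),\qquad e_n=G-G_n .
\]
Then $g\ge1$ on $[0,\infty)$, $g\le0$ on $(-\infty,0)$, and $G-F$ is $h$-Lipschitz. Up to a constant, the empirical criterion equals $\int_0^x(G_n-t)$. The population target $q(t)$ is the smallest global minimizer of $\int_0^x(G-t)$. Both criteria are continuous and tend to infinity as $|x|\to\infty$, so minimizers exist. Taking one-sided derivatives gives
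\begin{equation}\label{eq:foc}
G(q(t)-)\le t\le G(q(t)),
\end{equation}
and likewise for $G_n$ and $\hat q$. The function $q$ is nondecreasing. Indeed, $t<t'$ and $q(t')<q(t)$ would give $\int(G-t)\le0\le\int(G-t')$ over $[q(t'),q(t)]$, which is impossible.

\subsection{Regular levels}

Call a level $\tau$ \emph{regular} if $q$ is differentiable at $\tau$ with $0<q'(\tau)<\infty$. At a regular level put
\[
X=\tau-g(q(\tau)-Y),\qquad s(\tau)^2=\operatorname{Var}X,\qquad \sigma(\tau)=s(\tau)q'(\tau).
\]
At all other levels put $\sigma(\tau)=0$.

\begin{proposition}\label{prop:density}
Suppose that $F$ has a density $f$. For every Borel set $A$, the set $\{t:q(t)\in A\}$ has Lebesgue measure at most $\int_A(f+h)$. Almost every $\tau$ is regular and satisfies
\[
q'(\tau)=\frac1{G'(q(\tau))}\ge\frac1{f(q(\tau))+h}.
\]
\end{proposition}

\begin{proof}
The function $G$ is locally absolutely continuous, with $|G'|\le f+h$ almost everywhere. By \eqref{eq:foc}, $G(q(t))=t$. Hence $\{t:q(t)\in A\}\subset G(A)$, and $G(A)$ has outer measure at most $\int_A|G'|$. It follows that, for almost every $\tau$, $G$ is differentiable at $q(\tau)$ with $|G'|\le f+h$ there. The monotone function $q$ is differentiable almost everywhere, and the chain rule finishes the proof.
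\end{proof}

\section{Probability-space representation}\label{sec:rep}

\subsection{The estimator as a quantile at a random level}

Let $b=\one_{[0,\infty)}$ in the quadratic case and $b=g$ otherwise, so that $g-b$ is linear. The total variation measure $|db|$ is a unit mass at $0$ plus a density bounded by $h$. Its total mass is at most $V$, because the Huber and bisquare scores have total variation at most $2k$. Define
\[
H(x)=\frac1V\int F(x-v)\,|db|(v),\qquad
\pi(\tau,\delta)=H(q(\tau+\delta))-H(q(\tau-\delta))\quad(0<\delta<d(\tau)).
\]
The function $H$ is nondecreasing with values in $[0,1]$, and $VH-F$ is $h$-Lipschitz.

\begin{proposition}\label{prop:regular}
If $\tau$ is regular, then $\pi(\tau,\delta)=O(\delta)$ as $\delta\to0$. Moreover $\E X=0$, $|X|\ge d(\tau)$, and $d(\tau)\le s(\tau)\le V$.
\end{proposition}

\begin{proof}
For small $\delta$ we have $q(\tau-\delta)<q(\tau)<q(\tau+\delta)<q(\tau+2\delta)$. By \eqref{eq:foc} and the Lipschitz property of $G-F$,
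\[
F(q(\tau+2\delta)-)-F(q(\tau-\delta))\le3\delta+h\{q(\tau+2\delta)-q(\tau-\delta)\}=O(\delta).
\]
This gives $\pi(\tau,\delta)=O(\delta)$. It also shows that $F$ is continuous at $q(\tau)$, so $G(q(\tau))=\tau$ and $\E X=0$. Since $g$ takes no value in $(0,1)$, we have $|X|\ge d(\tau)$. Finally $s(\tau)\le\frac12+h\kappa$.
\end{proof}

\begin{proposition}\label{prop:compare}
Let $0<\delta<d(\tau)$, and put $x_\pm=q(\tau\pm\delta)$, $\xi_n=e_n(q(\tau))$, and $W=\sup_{[x_-,x_+]}|e_n-\xi_n|$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\hat q(t)<q(t')$, then $t+e_n(z)\le t'$ for some $z$ between these two points. If $\hat q(t)>q(t')$, then $t+e_n(z)\ge t'$ for some $z$ between them.
\item If $\|e_n\|_\infty<\delta/3$ and $W<\varepsilon\le\delta/3$, then for all $|t-\tau|\le\delta/3$,
\begin{equation}\label{eq:sandwich}
x_-\le q(t+\xi_n-\varepsilon)\le\hat q(t)\le q(t+\xi_n+\varepsilon)\le x_+ .
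\end{equation}
\item $\E\|e_n\|_\infty\le CV/\sqrt n$ and $\E W\le CV\sqrt{\pi(\tau,\delta)/n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) In the first case, minimality gives $\int(G-t')\le0\le\int(G_n-t)$ over $[\hat q(t),q(t')]$. Subtracting yields $\int(t+e_n-t')\le0$. The second case is symmetric.

(b) We have $\tau-\delta<t+e_n<\tau+\delta$ everywhere, so (a) gives $\hat q(t)\in[x_-,x_+]$. The levels $t+\xi_n\pm\varepsilon$ belong to $[\tau-\delta,\tau+\delta]$, and on $[x_-,x_+]$ the function $t+e_n$ lies strictly between them. A second application of (a) gives \eqref{eq:sandwich}.

(c) We have $e_n(x)=\int(F-F_n)(x-v)\,db(v)$, plus the constant $h(\bar Y-m)$ in the quadratic case. The inequality of \citet{DKW} implies $\E\|F_n-F\|_\infty\le C/\sqrt n$ for every $F$, which proves the first bound.

Consider an interval $(x,x']$ of probability $p>0$ that contains $N$ observations. Let $F^*$ be the conditional distribution function on it and $F_N^*$ its empirical version. For $x\le z\le x'$,
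\[
(F_n-F)(z)-(F_n-F)(x)=\frac Nn(F_N^*-F^*)(z)+\Bigl(\frac Nn-p\Bigr)F^*(z).
\]
Conditioning on $N$ shows that the supremum of the absolute value has expectation at most $C\sqrt{p/n}$. Therefore
\[
\E W\le\frac C{\sqrt n}\int\{F(x_+-v)-F(x_--v)\}^{1/2}\,|db|(v),
\]
and the Cauchy--Schwarz inequality gives the second bound.
\end{proof}

\subsection{Deviation of the quantile curve from linearity}

For a nondecreasing function $Q$ on $(0,1)$ and $0<R<d(\tau)$, let
\[
\omega_Q(\tau,R)=\inf_{a>0}\ \sup_{|u|\le R}\bigl|a\{Q(\tau+u)-Q(\tau)\}-u\bigr|.
\]
For $R\ge d(\tau)$ let $\omega_Q(\tau,R)=R$. Then $\omega_Q$ is nondecreasing in $R$, and $\omega_Q\le R$. Put
\[
\beta_Q(\tau,R)=\frac{\omega_Q(\tau,R)}R,\qquad B(\tau)=\sum_{l\ge0}\beta_q(\tau,2^{-l})^2 .
\]
If $0<Q'(\tau)<\infty$, then $\beta_Q(\tau,R)\to0$ as $R\to0$.

\begin{proposition}\label{prop:entropy}
Let $Q$ be nondecreasing on a compact interval $J$, with $Q'>0$ almost everywhere. For $I=[x,x']\subset J$ put
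\[
\alpha(I)=\sup_{t\in I}\Bigl|\frac{Q(t)-Q(x)}{Q[I]}-\frac{t-x}{|I|}\Bigr|.
\]
Summing over $J$ and all intervals obtained from it by repeated halving,
\[
\sum_I|I|\,\alpha(I)^2\le6\int_J\log\frac{Q[J]}{|J|\,Q'(t)}\,dt .
\]
\end{proposition}

\begin{proof}
Write $Q[I_-]/Q[I]=\frac12+z_I$. Take $t$ in one half of $I$. Let $y\in[0,1]$ be its relative position in that half, and let $u\in[0,1]$ be the relative position of $Q(t)$ between the values of $Q$ at the endpoints of that half. The difference in the definition of $\alpha(I)$ equals $z_Iu+(u-y)/2$ on $I_-$ and $z_I(1-u)+(u-y)/2$ on $I_+$. Hence
\[
\alpha(I)\le|z_I|+\tfrac12\max\{\alpha(I_-),\alpha(I_+)\}.
\]
Let $A_p^2$, $Z_p^2$ and $E_p$ be the sums of $|I|\alpha(I)^2$, $|I|z_I^2$ and $|I|\log(Q[I]/|I|)$ over the intervals of length $2^{-p}|J|$. Minkowski's inequality gives $A_p\le Z_p+2^{-1/2}A_{p+1}$. As $(A_p)$ is bounded, $A_p\le\sum_{i\ge0}2^{-i/2}Z_{p+i}$, and thus
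\[
\sum_pA_p^2\le(2+\sqrt2)^2\sum_pZ_p^2\le12\sum_pZ_p^2 .
\]
On the other hand,
\[
E_p-E_{p+1}=-\frac12\sum_{|I|=2^{-p}|J|}|I|\log(1-4z_I^2)\ge2Z_p^2 .
\]
Since $Q[I]\ge\int_IQ'$, Jensen's inequality gives $E_p\ge\int_J\log Q'$. Therefore $2\sum_pZ_p^2\le E_0-\int_J\log Q'$.
\end{proof}

\begin{proposition}\label{prop:B}
We have $B(\tau)<\infty$ at almost every regular level. If $\E|Y|<\infty$, then
\[
\int_0^1B(\tau)\,d\tau\le C\Bigl\{1+\log V+\int_0^1\log^+\frac{\nu}{\sigma(\tau)}\,d\tau\Bigr\}.
\]
\end{proposition}

\begin{proof}
Cut each interval $[2^{-p-1},2^{-p}]$, $p\ge1$, and its reflection about $1/2$ into eight equal pieces. For a piece $K=[x,x+w]$ let $K^*=[x-2w,x+3w]$. Then $6w\le d(t)\le18w$ on $K^*$, and each point lies in at most $C$ of the sets $K^*$. We first show that, if $Q$ is nondecreasing with $Q'>0$ almost everywhere,
\begin{equation}\label{eq:window}
\int_K\sum_{2^{-l}\le w/4}\beta_Q(\tau,2^{-l})^2\,d\tau\le C\int_{K^*}\log^+\frac{Q[K^*]}{wQ'(t)}\,dt .
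\end{equation}
For $y\in[w,2w]$ let $J_y=[x-y,x-y+4w]$, so that $K\subset J_y\subset K^*$. Given $\tau\in K$ and $R=2^{-l}\le w/4$, let $I$ be the interval of length $4R$ that contains $\tau$ in the repeated halving of $J_y$. For half of the values of $y$, in the sense of measure, $I$ contains $[\tau-R,\tau+R]$. For those $y$ the choice $a=|I|/Q[I]$ gives $\beta_Q(\tau,R)\le8\alpha(I)$. So $\beta_Q(\tau,R)^2$ is at most $128$ times the average of $\alpha(I)^2$ over $y$. Integrating in $\tau$, summing in $l$, and applying Proposition~\ref{prop:entropy} to each $J_y$ proves \eqref{eq:window}.

Take $Q(t)=q(t)+t$. As $Q'\ge1$, \eqref{eq:window} shows that $\sum_l\beta_Q(\tau,2^{-l})^2<\infty$ almost everywhere. Let $\tau$ be regular, and suppose that $|a\{Q(\tau+u)-Q(\tau)\}-u|\le\eta R$ for $|u|\le R$. Since $Q'(\tau)>1$, the case $u=R$ shows that $1-a\ge c_\tau>0$ when $\eta$ and $R$ are small enough. The supposed inequality also reads
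\[
\bigl|a\{q(\tau+u)-q(\tau)\}-(1-a)u\bigr|\le\eta R .
\]
Dividing by $1-a$, we obtain $\beta_q(\tau,R)\le\beta_Q(\tau,R)/c_\tau$ for all small $R$. This proves the first assertion.

For the second we may assume that almost every level is regular, since otherwise the right side is infinite. If $q(t)<m$, then $t\le G(q(t))\le VF(q(t))$ for each of the three losses. If $q(t)>m$, then similarly $1-t\le1-G(q(t)-)\le V\Pp(Y\ge q(t))$. Markov's inequality gives $|q(t)-m|\le\nu V/d(t)$, so $q[K^*]\le\nu V/w$. Since $q'=\sigma/s\ge\sigma/V$, the integrand on the right of \eqref{eq:window} with $Q=q$ is at most
\[
C+2\log\{V/d(t)\}+\log^+\{\nu/\sigma(t)\}.
\]
The terms with $2^{-l}>w/4$ contribute at most $C\{1+\log(1/d(\tau))\}$ to $B(\tau)$. Summing over $K$ completes the proof.
\end{proof}

\section{Rate of normal approximation}\label{sec:main}

\subsection{Square summability}

Write $\K(Z)=\sup_x|\Pp(Z\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function. The error of the best normal approximation centered at the target is
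\[
\Delta_n(\tau)=\inf_{v>0}\K\Bigl(\frac{\hat q(\tau)-q(\tau)}v\Bigr).
\]
We also use a data-driven scale, modeled on the interval of \citet{Woodruff}. Let $\hat s^2$ be the empirical variance, with divisor $n$, of the numbers $g(\hat q(\tau)-Y_i)$. Let $\hat r=\hat s/\sqrt n$ and
\[
T_n(\tau)=\frac{\hat q(\tau)-q(\tau)}{\frac12\{\hat q(\tau+\hat r)-\hat q(\tau-\hat r)\}},
\]
with $T_n(\tau)=+\infty$ if the denominator is undefined or not positive. The largest error in the $j$th block of sample sizes is
\[
D_j(\tau)=\max_{4^j\le n<4^{j+1}}\max\bigl\{\Delta_n(\tau),\K(T_n(\tau))\bigr\}.
\]
In particular, $\sum_n\Delta_n(\tau)^2/n\le3\sum_jD_j(\tau)^2$, and the same holds for $\K(T_n(\tau))$.

\begin{theorem}\label{thm:main}
For each of the three losses and every $h\ge0$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item At every regular level, $\sqrt n\{\hat q(\tau)-q(\tau)\}\xrightarrow{d}\mathcal N(0,\sigma(\tau)^2)$ and $D_j(\tau)\to0$.
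\item At almost every regular level, $\sum_{j\ge0}D_j(\tau)^2<\infty$.
\item If $\E|Y|<\infty$, then, with an absolute constant $C$,
\[
\sum_{j\ge0}\int_0^1D_j(\tau)^2\,d\tau\le C\Bigl\{1+\log(1+h\kappa)+\int_0^1\log^+\frac{\nu}{\sigma(\tau)}\,d\tau\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau$ be regular. By Propositions~\ref{prop:regular} and~\ref{prop:compare}, $\xi_n$ is the mean of $n$ independent copies of $X$, and \eqref{eq:sandwich} holds with probability tending to one for $\delta=n^{-1/4}$ and $\varepsilon=n^{-9/16}$. Hence $\hat q(\tau)-q(\tau)=q'(\tau)\xi_n+o_p(n^{-1/2})$, which gives the normal limit.

Let $N(\tau)$ be the number of $j\ge0$ with $2^{-j/2}<d(\tau)$ and $\pi(\tau,2^{-j/2})>2^{-j/4}$. It is finite at regular levels by Proposition~\ref{prop:regular}. Since $0\le H\circ q\le1$, we have $\int_\delta^{1-\delta}\pi(\tau,\delta)\,d\tau\le2\delta$ for $\delta<1/2$. Markov's inequality then gives $\int_0^1N\le2\sum_j2^{-j/4}\le C$.

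Appendix~\ref{app:upper} shows that at every regular level $D_j(\tau)\to0$ and
\begin{equation}\label{eq:key}
\sum_{j\ge0}D_j(\tau)^2\le C\Bigl\{1+\log\frac V{d(\tau)}+N(\tau)+B(\tau)\Bigr\}.
\end{equation}
Parts (ii) and (iii) now follow from Proposition~\ref{prop:B}. In (iii) we again use that the right side is infinite unless almost every level is regular.
\end{proof}

\begin{remark}
Under the assumptions of Theorem~1 of \citet{MDEO}, the function $G$ is nondecreasing and continuously differentiable, with $G'(q(\tau))=f(q(\tau))+h>0$. So $\tau$ is regular, $\sigma(\tau)=s(\tau)/\{f(q(\tau))+h\}$, and (i) contains that theorem. It contains their Theorem~2 in the same way. Their Theorem~3 concerns a root of the bisquare estimating equation that is assumed to be consistent, whereas $\hat q$ is a global minimizer. For convex losses the normal limit in (i) is known \citep{Smirnov,Ferger}. The improvement lies in (ii) and (iii).
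\end{remark}

\subsection{Distributions with a density}

\begin{corollary}\label{cor:density}
If $F$ has a density $f$, then $\sum_jD_j(\tau)^2<\infty$ for almost every $\tau\in(0,1)$. If also $\E|Y|<\infty$, then
\begin{equation}\label{eq:density}
\sum_{j\ge0}\int_0^1D_j(\tau)^2\,d\tau\le C\Bigl\{1+\log(1+h\kappa+h\nu)+\int f\log(1+\nu f)\Bigr\}.
\end{equation}
For the quadratic interpolation the right side is at most $C\{1+\log(1+h\sigma_Y)+\mathrm{KL}\}$, where $\mathrm{KL}$ is the relative entropy of $F$ with respect to $\mathcal N(m,\sigma_Y^2)$.
\end{corollary}

\begin{proof}
By Propositions~\ref{prop:density} and~\ref{prop:regular}, almost every level is regular and satisfies
\[
\log^+\{\nu/\sigma(\tau)\}\le\log\{1/d(\tau)\}+\log\{1+\nu h+\nu f(q(\tau))\}.
\]
Where $f(q(\tau))\le h$, the last term is at most $\log(1+2\nu h)$. By Proposition~\ref{prop:density}, its integral over the remaining levels is at most $2\int f\log(1+2\nu f)$. This proves \eqref{eq:density}.

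For the last claim use $\nu\le\sigma_Y$, and let $f_0$ be the density of $(Y-m)/\sigma_Y$. Then $\int f_0\log f_0\le\mathrm{KL}$, and by H\"older's inequality
\[
\int f_0\log(1+1/f_0)\le3\int f_0^{2/3}\le3\Bigl(\int(1+x^2)f_0\Bigr)^{2/3}\Bigl(\int(1+x^2)^{-2}\Bigr)^{1/3}\le C .
\]
Adding the two estimates bounds $\int f_0\log(1+f_0)=\int f\log(1+\sigma_Yf)$.
\end{proof}

\begin{remark}
Let $L$ be the right side of \eqref{eq:density}. For every $\eta>0$, at most $L/\eta^2$ blocks of sample sizes satisfy $\int_0^1D_j^2>\eta^2$, however rough $f$ may be. The coverage error of a normal confidence interval based on $T_n(\tau)$ is at most $2D_j(\tau)$ in block $j$. For $h=0$, that is, for ordinary sample quantiles with finite variance, $L\le C(1+\mathrm{KL})$.
\end{remark}

\section{Optimality}\label{sec:opt}

We bound the distance to \emph{every} normal law from below, and we also examine the usual scaling by the asymptotic standard deviation. Put
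\[
\Delta_n^{\min}(\tau)=\inf_{\mu\in\mathbb R,\,v>0}\K\Bigl(\frac{\hat q(\tau)-\mu}v\Bigr),\qquad
\Delta_n^{\lim}(\tau)=\K\Bigl(\frac{\sqrt n\{\hat q(\tau)-q(\tau)\}}{\sigma(\tau)}\Bigr).
\]
Let $\varphi=\Phi'$, and let $\mathcal F$ be the set of continuous densities $f$ with $\varphi/2\le f\le3\varphi/2$. These satisfy the assumptions of Theorems~1 and~2 of \citet{MDEO} for all $(\tau,h)$.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\gamma_j\ge0$ and $\sum_j\gamma_j^2<\infty$. There is $f\in\mathcal F$ such that, for each loss, each $h\ge0$ and almost every $\tau$, we have $\Delta_n^{\min}(\tau)\ge\gamma_j$ for all large $j$ and all $4^j\le n<4^{j+1}$.
\item There is $f\in\mathcal F$ such that, for each loss, each $h\ge0$ and almost every $\tau$, we have $\sum_j\Delta_{4^j}^{\lim}(\tau)^p=\infty$ for every $p>0$.
\item Let $h=0$. For every integer $L\ge1$ there is a density with $\int f\log(1+\nu f)\le L$ such that $\Delta^{\min}_{4^j}(\tau)\ge c$ for $\tau\in[\frac14,\frac34]$ and $C\le j<L/3$.
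\item Take the quadratic loss and $h=1$. For every $M\ge1$ there is a density with $\sigma_Y\le M$ and $\int f\log(1+\nu f)\le C$ such that $\Delta_n^{\min}(\tau)\ge c$ for $\tau\in[\frac14,\frac34]$ and $C\le n\le M$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (a) and Corollary~\ref{cor:density}, a nonnegative sequence $(\gamma_j)$ is an eventual lower bound for $\Delta_{4^j}(\tau)$, for some density and a set of levels of positive measure, \emph{if and only if} $\sum_j\gamma_j^2<\infty$. By (b), the scale in Theorem~\ref{thm:main}(ii) cannot be replaced by $\sigma(\tau)/\sqrt n$. By (c) and (d), the linear dependence on the entropy and the logarithmic dependence on $h\sigma_Y$ in \eqref{eq:density} are both attained. These lower bounds concern the estimator itself. We do not prove a lower bound for $T_n$.

\begin{remark}
An exceptional set of levels is unavoidable. Let $f=\varphi+S\in\mathcal F$, where $S$ is odd and $S(x)=1/\log\log(1/x)$ for small $x>0$. Take $h=0$ and $\tau=F(0)$. Inequality \eqref{eq:detect1} below, applied to intervals centered at $0$, gives $\Delta_{4^j}^{\min}(\tau)\ge c_\tau/\log j$ for all large $j$.
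\end{remark}

\appendix

\section{Proof of inequality (\ref{eq:key})}\label{app:upper}

Fix a regular level $\tau$ and write $d=d(\tau)$. Let $X_i=\tau-g(q(\tau)-Y_i)$, so that $\xi_n=n^{-1}\sum_iX_i$, and let $S_n^2=n^{-1}\sum_i(X_i-\xi_n)^2$.

We use two classical bounds. Consider $n$ independent copies of a centered variable $\zeta$ with variance $v^2>0$. Both the standardized mean and Student's statistic, with divisor $n$ in the variance, have $\K$ at most $C\E|\zeta|^3/(v^3\sqrt n)$. The first is the Berry--Esseen theorem, and the second is due to \citet{BG}.

\paragraph{Step 1: Normal approximation of the score.}

\begin{lemma}\label{lem:score}
There are numbers $\ell_j\ge0$ and a nonincreasing sequence $(r_j)_{j\ge0}$ with
\[
d2^{-j}\le r_j\le V2^{-j},\qquad \sum_j\ell_j\le C\{1+\log(V/d)\},
\]
and the following property. If $\ell_j\le1/8$, then $j\ge1$ and $r_j\le r_{j-1}/\sqrt2$, and for each $4^j\le n<4^{j+1}$ there is a deterministic $r\in[r_j/4,r_j]$ such that
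\[
\K(\xi_n/r)+\K(\sqrt n\,\xi_n/S_n)+\Pp\bigl(S_n/\sqrt n\notin[r_j/4,2r_j]\bigr)\le C\ell_j .
\]
\end{lemma}

\begin{proof}
The function
\[
U(a)=\E\min\{X^2,a|X|\}=\int_0^a\E|X|\one_{\{|X|>t\}}\,dt
\]
is concave, nondecreasing, and at most $V^2$. The ratio $U(a)/a^2$ decreases strictly from $\infty$ to $0$. Define $a_j$ by $U(a_j)=4^{-j}a_j^2$, and put
\[
u_j=U(a_j),\qquad r_j=u_j/a_j=4^{-j}a_j=2^{-j}\sqrt{u_j}.
\]
As $|X|\ge d$, we have $U(d)\ge d^2$. Hence $a_0\ge d$ and $d^2\le u_0\le u_1\le\dots\le V^2$. It follows that $a_j\ge2a_{j-1}$. Concavity shows that $(r_j)$ is nonincreasing. Put
\[
p_0=1,\qquad p_j=1-\frac{u_{j-1}}{u_j}\le\log\frac{u_j}{u_{j-1}},\qquad \ell_j=\sum_{i\le j}2^{i-j}p_i .
\]
Then $\sum_j\ell_j\le2+4\log(V/d)$ and $\ell_j\ge\max\{p_j,2^{-j}\}$.

Suppose $\ell_j\le1/8$. Then $j\ge1$ and $r_j/r_{j-1}=\frac12(1-p_j)^{-1/2}\le2^{-1/2}$. By concavity,
\[
\E|X|\one_{\{|X|>a_j\}}\le\frac{u_j-u_{j-1}}{a_j-a_{j-1}}\le2\ell_jr_j .
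\]
Let $X'=X\one_{\{|X|\le a_j\}}$, with mean $\mu$ and variance $v^2$. The last display implies
\[
n\Pp(X\ne X')\le8\ell_j,\qquad |\mu|\le2\ell_jr_j,\qquad (1-2\ell_j)u_j\le\E X'^2\le u_j .
\]
In particular $u_j/2\le v^2\le u_j$. Furthermore,
\[
\E|X'|^3\le\E|X|\min\{X^2,a_j^2\}=2\int_0^{a_j}t\,dU(t)\le2\sum_{i\le j}a_ip_iu_i\le2a_ju_j\ell_j .
\]
Since $a_j=2^j\sqrt{u_j}$ and $|X'-\mu|\le2a_j$, we obtain
\[
\frac{\E|X'-\mu|^3}{v^3\sqrt n}\le C\ell_j,\qquad \frac{\E(X'-\mu)^4}n\le Cu_j^2\ell_j,\qquad \frac{v^2}n\le u_j\ell_j .
\]
By the last two bounds and Chebyshev's inequality, the empirical variance of the $X_i'$ lies in $[u_j/4,2u_j]$ outside an event of probability $C\ell_j$. As $X_i=X_i'$ for all $i$ outside an event of probability $8\ell_j$, the claim about $S_n$ follows.

Take $r=v/\sqrt n$. Outside these two events, $\xi_n/r$ and $\sqrt n\,\xi_n/S_n$ differ by at most $4|\mu|/r_j\le8\ell_j$ from the standardized mean and Student's statistic of the $X_i'-\mu$. The two classical bounds finish the proof.
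\end{proof}

\paragraph{Step 2: A perturbation bound.}

\begin{lemma}\label{lem:perturb}
Let $T,Z$ be random variables, $A$ an event, and $0<\theta_0\le\theta_1\le\cdots$. Suppose that on $A$ the conditions $|Z|\le2^i$ and $\theta_i\le1/4$ imply $|T-Z|\le\theta_i$. Then
\[
\K(T)\le\Pp(A^c)+5\K(Z)+C\sup_i8^{-i}\theta_i .
\]
\end{lemma}

\begin{proof}
Let $\Theta$ denote the supremum. We may assume $\theta_0\le1/4$. Put $i^*=\sup\{i:\theta_i\le1/4\}$. If $i^*<\infty$, then $\theta_{i^*+1}>1/4$, so
\[
\Pp(|Z|>2^{i^*})\le2\K(Z)+C8^{-i^*}\le2\K(Z)+C\Theta .
\]
Fix $x$, and let $i\ge0$ be minimal with $|x|+1/4\le2^i$. On $A\cap\{|Z|\le2^{i^*}\}$ we have $|T-Z|\le1/4$. If, in addition, exactly one of $T\le x$ and $Z\le x$ holds, then $|Z-x|\le|T-Z|\le1/4$. In that case $|Z|\le2^{\min\{i,i^*\}}$, and so $|Z-x|\le\min\{\theta_i,1/4\}$. This has probability at most
\[
2\K(Z)+2\theta_i\sup_{|z-x|\le1/4}\Phi'(z)\le2\K(Z)+C8^{-i}\theta_i .
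\]
Adding these estimates to $|\Pp(Z\le x)-\Phi(x)|\le\K(Z)$ proves the lemma.
\end{proof}

\paragraph{Step 3: The error in one block.}

Call $j$ \emph{admissible} if
\[
2^{j/100}\ge100V/d,\qquad \ell_j\le1/8,\qquad \pi(\tau,2^{-j/2})\le2^{-j/4}.
\]
The first condition ensures that $2^{-j/2}<d$. Fix an admissible $j$ and $4^j\le n<4^{j+1}$, and set
\[
\delta=2^{-j/2},\qquad \lambda=2^{-j/20},\qquad \varepsilon=\lambda r_j .
\]
Then $r_j\le\delta/100$ and $\lambda<1/100$. With $x_\pm$ and $W$ as in Proposition~\ref{prop:compare}, define
\[
O_i=|db|\bigl((x_--Y_i,\,x_+-Y_i]\bigr),\qquad W'=\frac1n\Bigl(\sum_iO_i^2\Bigr)^{1/2}.
\]
By Fubini's theorem $\E O_i^2\le V\E O_i=V^2\pi(\tau,\delta)$, so $\E W'\le V\sqrt{\pi(\tau,\delta)/n}$. Let $A_0$ be the event that $\|e_n\|_\infty<\delta/3$, $W<\varepsilon$ and $W'<\varepsilon$. Proposition~\ref{prop:compare}(c) and Markov's inequality give
\begin{equation}\label{eq:A0}
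\Pp(A_0^c)\le CV2^{-j/2}+C(V/d)2^{-j/8}\lambda^{-1}\le C\lambda .
\end{equation}
Let $A=A_0\cap\{r_j/4\le S_n/\sqrt n\le2r_j\}$. Then $\Pp(A^c)\le C(\lambda+\ell_j)$.

On $A$, \eqref{eq:sandwich} holds. In particular $\hat q(\tau)\in[x_-,x_+]$. Therefore $g(\hat q(\tau)-Y_i)-g(q(\tau)-Y_i)$ is a quantity not depending on $i$ plus a term bounded by $O_i$. The empirical standard deviation is a seminorm that vanishes on constants, so
\[
|\hat r-S_n/\sqrt n|\le W'<\varepsilon,\qquad 0<\hat r\le3r_j .
\]
For $i\ge0$ put
\[
R_i=2^{i+3}r_j,\qquad \eta_i=\omega_q(\tau,R_i)/r_j+3\lambda,\qquad \theta_i=2^{i+4}\eta_i .
\]
We check the hypothesis of Lemma~\ref{lem:perturb} for $T=T_n(\tau)$ and $Z=\xi_n/r_*$, where $r_*=S_n/\sqrt n$. Suppose that $A$ occurs, $|Z|\le2^i$ and $\theta_i\le1/4$. Then $\omega_q(\tau,R_i)<R_i$, so $R_i<d$. Choose $a>0$ such that
\[
\bigl|a\{q(\tau+u)-q(\tau)\}-u\bigr|\le\omega_q(\tau,R_i)+\varepsilon\qquad(|u|\le R_i).
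\]
For $|t-\tau|\le3r_j$, the levels $t+\xi_n\pm\varepsilon$ lie within $(4+2^{i+1})r_j\le R_i$ of $\tau$. By \eqref{eq:sandwich},
\[
\bigl|a\{\hat q(t)-q(\tau)\}-(t-\tau+\xi_n)\bigr|\le\omega_q(\tau,R_i)+2\varepsilon .
\]
Using this at $t=\tau$ and $t=\tau\pm\hat r$, we find
\[
T=\frac{\xi_n+z_1}{r_*+z_2},\qquad |z_1|,|z_2|\le\eta_ir_j\le4\eta_ir_* .
\]
As $\eta_i\le1/64$, the denominator is positive and $|T-Z|\le8\eta_i(1+|Z|)\le\theta_i$.

The same computation applies when $r_*$ is the number $r$ of Lemma~\ref{lem:score} and
\[
T=\frac{\hat q(\tau)-q(\tau)}{\frac12\{q(\tau+r)-q(\tau-r)\}} .
\]
Here the denominator is deterministic and positive, so $\Delta_n(\tau)\le\K(T)$. Lemmas~\ref{lem:score} and~\ref{lem:perturb} now give, for every admissible $j$,
\begin{equation}\label{eq:block}
D_j(\tau)\le C\Bigl\{2^{-j/20}+\ell_j+\sup_{i\ge0}2^{-i}\beta_q(\tau,2^{i+3}r_j)\Bigr\}.
\end{equation}

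\paragraph{Step 4: Summation over blocks.}

At most $C\{1+\log(V/d)\}+N(\tau)$ indices are not admissible, and for them we use $D_j\le1$. In particular all large $j$ are admissible, and \eqref{eq:block} shows that $D_j(\tau)\to0$.

For admissible $j$ we have $r_j\le1$. If $j<j'<j''$ are admissible, then $r_{j''}\le r_j/2$. So each interval $(2^{-l-1},2^{-l}]$ contains $r_j$ for at most two admissible $j$. Also $\beta_q(\tau,R)\le2\beta_q(\tau,R')$ whenever $R\le R'\le2R$. Consequently,
\[
\sum_{j\text{ admissible}}\beta_q(\tau,2^{i+3}r_j)^2\le8\sum_{l\ge0}\beta_q(\tau,2^{i+3-l})^2\le8\{i+3+B(\tau)\}.
\]
Square \eqref{eq:block}, bound the squared supremum by the sum of squares over $i$, and sum over $j$. This yields \eqref{eq:key}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this appendix $\pi$ has its usual meaning, and a dyadic interval of generation $j$ has length $2^{-j}$. For an interval $I$ write $\Lambda_I(S)=|I|^{-1}\bigl(\int_{I_-}S-\int_{I_+}S\bigr)$.

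\paragraph{Step 1: Detecting non-normality.}

Suppose that $|z(x)|\le M$ and $|\Pp(\hat q(\tau)\le x)-\Phi(z(x))|\le\lambda$ on a compact interval $I$. Let $\Delta=\K((\hat q(\tau)-\mu)/v)$. If $\Delta+\lambda$ is below a positive constant depending on $M$, then inverting $\Phi$ gives
\begin{equation}\label{eq:affine}
|z(x)-(x-\mu)/v|\le C_M(\Delta+\lambda)\qquad(x\in I).
\end{equation}
Taking a second difference and then the infimum over $(\mu,v)$,
\begin{equation}\label{eq:second}
\bigl|z[I_-]-z[I_+]\bigr|\le C_M\{\Delta_n^{\min}(\tau)+\lambda\}.
\end{equation}
This last bound needs no smallness condition, because its left side is at most $4M$.

Now let $f\in\mathcal F$ and let $\tau$ be regular. Constants with subscript $\tau$ may also depend on $f$, $\rho$ and $h$. The function $G$ is continuously differentiable, and $(G-F)'$ is Lipschitz. Indeed, $(G-F)'(x)$ equals $h$ for the quadratic loss and $h\{F(x+k)-F(x-k)\}$ for the Huber loss, while $\psi'$ is Lipschitz for the bisquare loss. From $G(q(t))=t$ we see that $q$ is strictly increasing, that $G'(q(\tau))=1/q'(\tau)>0$, and that $q(G(x))=x$ for $x$ near $q(\tau)$.

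Let $j$ be large, let $4^j\le n<4^{j+1}$, and let $I$ be an interval of length $2^{-j}$ containing $q(\tau)$. On the event $A_0$ of Appendix~\ref{app:upper}, \eqref{eq:sandwich} gives, for $x\in I$,
\[
\tau+\xi_n+\varepsilon\le G(x)\ \Longrightarrow\ \hat q(\tau)\le x\ \Longrightarrow\ \tau+\xi_n-\varepsilon\le G(x).
\]
Here $X$ has a finite third moment. By \eqref{eq:A0} and the Berry--Esseen theorem,
\[
\bigl|\Pp(\hat q(\tau)\le x)-\Phi(z(x))\bigr|\le C_\tau2^{-j/20},\qquad z(x)=\sqrt n\,\{G(x)-\tau\}/s(\tau),
\]
and $|z|\le C_\tau$ on $I$. The second difference of $G-F$ on $I$ is $O(4^{-j})$, so \eqref{eq:second} gives
\begin{equation}\label{eq:detect1}
\Delta_n^{\min}(\tau)\ge c_\tau|\Lambda_I(f)|-C_\tau2^{-j/20}.
\end{equation}
Similarly, take the first difference in \eqref{eq:affine} with $\mu=q(\tau)$ and $1/v=\sqrt n\,G'(q(\tau))/s(\tau)$. This gives
\begin{equation}\label{eq:detect2}
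\Delta_n^{\lim}(\tau)\ge c_\tau\Bigl|2^j\int_If-f(q(\tau))\Bigr|-C_\tau2^{-j/20}.
\end{equation}
Again no smallness condition is needed, because $f$ is bounded.

In Steps 2 and 3 we construct a continuous function $S$ on $[0,1]$ with $S(0)=S(1)=\int_0^1S=0$. We extend it by zero and put
\[
f(x)=\varphi(x)+\sum_{l\in\mathbb Z}\alpha_lS(x-l),
\]
with $\alpha_l>0$ so small that $f\in\mathcal F$. The term $\varphi$ contributes $O(2^{-j})$ in \eqref{eq:detect1} and \eqref{eq:detect2}. By Proposition~\ref{prop:density}, almost every $\tau$ is regular and has $q(\tau)$ outside any prescribed null set. It therefore suffices to study $S$ at almost every $x\in[0,1)$. Let $I_j(x)$ be the dyadic interval of generation $j$ containing $x$.

\paragraph{Step 2: Proof of (a).}

Choose $w_j>0$ with $\sum_jw_j^2<\infty$ and $w_j/(\gamma_j+2^{-j/20})\to\infty$. By \eqref{eq:detect1}, it is enough to find $S$ such that, for almost every $x$,
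\begin{equation}\label{eq:goal}
|\Lambda_{I_j(x)}(S)|\ge2w_j/\pi\qquad\text{for all large }j .
\end{equation}
We take $S=\sum_jP_j$, where $P_j(x)=c_I\sin(2\pi2^jx)$ on each dyadic $I$ of generation $j$, and $|c_I|\le w_j$. Each $P_j$ is $2\pi2^jw_j$-Lipschitz and has mean zero on the dyadic intervals of generation at most $j$. Thus, for $I$ of generation $j$,
\[
\Lambda_I(P_j)=\frac{2c_I}\pi,\qquad \Lambda_I(P_l)=0\ \ (l>j),\qquad
\Bigl|\int_0^1P_lP_j\Bigr|\le2\pi2^{l-j}w_lw_j\ \ (l\le j).
\]
Pick $j_1<j_2<\cdots$ with $\sum_{j\ge j_i}w_j^2\le16^{-i}$, and let $P_j=0$ for $j<j_1$. Write $M_{i,j}=\sum_{j_i\le l<j}P_l$.

The coefficients are chosen recursively. For $j_i\le j<j_{i+1}$, call an interval $I$ of generation $j$ \emph{stopped} if it is contained in a dyadic interval of some generation $j'\in[j_i,j]$ on which the average of $M_{i,j'}$ exceeds $2^{-i}$ in absolute value. If $I$ is stopped, put $c_I=0$. Otherwise put $c_I=\pm w_j$, with the sign of $\Lambda_I(\sum_{l<j}P_l)$, and with either sign if this number is zero.

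On an interval of generation $j$, the oscillation of $M_{i,j}$ is at most $2\pi4^{-i}$. If the interval is not stopped, then $|M_{i,j+1}|\le2^{-i}+(2\pi+1)4^{-i}\le9\cdot2^{-i}$ on it. If it is stopped, then $M_{i,j+1}=M_{i,j}$ on it. By induction, $\|M_{i,j}\|_\infty\le9\cdot2^{-i}$ for $j_i\le j\le j_{i+1}$. So the series for $S$ converges uniformly. By the choice of signs, $|\Lambda_I(S)|\ge2w_j/\pi$ whenever $I$ is not stopped.

Let $M_i=M_{i,j_{i+1}}$. The bound on $\int P_lP_j$ gives $\int_0^1M_i^2\le C16^{-i}$. The functions $M_i$ and $M_{i,j'}$ have the same average on each interval of generation $j'$. Hence the stopped intervals of generations in $[j_i,j_{i+1})$ are covered by disjoint dyadic intervals on which $M_i$ has average above $2^{-i}$ in absolute value. By the Cauchy--Schwarz inequality, their total length is at most $4^i\int M_i^2\le C4^{-i}$. The Borel--Cantelli lemma gives \eqref{eq:goal}.

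\paragraph{Step 3: Proof of (b).}

Let $J_i=2^{i^2}$ and $S(x)=\sum_{i\ge1}4^{-i}\sin(2\pi2^{J_i}x)$. For almost every $x$ we have $|\sin(2\pi2^{J_i}x)|\ge1/2$ for infinitely many $i$. Otherwise the squared sine would stay below $1/4$ on a set $E$ of positive measure for all large $i$, whereas its integral over $E$ tends to $|E|/2$ by the Riemann--Lebesgue lemma.

Take such an $i\ge2$, and let $J_i/2\le j\le J_i$. The terms of index at least $i$ have mean zero on $I_j(x)$, and their sum at $x$ is at least $4^{-i}(\frac12-\frac13)$ in absolute value. The sum of the earlier terms oscillates by at most $C2^{J_{i-1}-j}\le C2^{-J_i/4}$ on $I_j(x)$. By \eqref{eq:detect2}, for almost every $\tau$ there are infinitely many $i$ such that $\Delta^{\lim}_{4^j}(\tau)\ge c_\tau4^{-i}$ for all $j\in[J_i/2,J_i]$. Since $J_i4^{-ip}\to\infty$, the series diverges.

\paragraph{Step 4: Proof of (c).}

Let $Y\in[0,1]$ have independent binary digits. The first $L$ digits equal one with probability $3/4$, and the others are fair. Then $\nu\le1$ and $0<f\le(3/2)^L$ on $[0,1]$, so $\int f\log(1+\nu f)\le\log\{1+(3/2)^L\}\le L$.

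Let $\tau\in[\frac14,\frac34]$, $n=4^j$ and $3\le j<L/3$. Let $I$ be the largest dyadic interval that contains $q(\tau)$ and has $F[I]\le2^{-j}$. Then $F[I]>2^{-j}/4$. The generation of $I$ is at most $3j<L$, because $(3/4)^3<1/2$. Hence $F[I_+]-F[I_-]=F[I]/2$.

The event $\{\hat q(\tau)\le x\}$ lies between $\{F_n(x)>\tau\}$ and $\{F_n(x)\ge\tau\}$. The Berry--Esseen theorem for the binomial law gives, on the closure of $I$,
\[
\bigl|\Pp(\hat q(\tau)\le x)-\Phi(z(x))\bigr|\le C2^{-j},\qquad z(x)=\frac{2^j\{F(x)-\tau\}}{\sqrt{\tau(1-\tau)}}\in[-3,3].
\]
As $z[I_+]-z[I_-]\ge1/4$, \eqref{eq:second} yields $\Delta_n^{\min}(\tau)\ge c-C2^{-j}$.

\paragraph{Step 5: Proof of (d).}

For $1\le M\le\infty$ let $f_M(y)=c_M\min\{1,|y|^{-5/2}\}\one_{\{|y|\le M\}}$, where $c_M\in[\frac3{10},\frac12]$ is the normalizing constant. Then $m=0$, $\nu\le3$, $f_M\le\frac12$ and $\sigma_Y\le M$. Moreover $q(t)=(t-\frac12)/(1+c_M)$ and $e_n=\bar Y+F-F_n$. By Proposition~\ref{prop:compare}(a), for $\tau\in[\frac14,\frac34]$,
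\[
\bigl|(1+c_M)\{\hat q(\tau)-q(\tau)\}-\bar Y\bigr|\le\|F_n-F\|_\infty
\quad\text{whenever}\quad|\bar Y|+\|F_n-F\|_\infty<\tfrac14 .
\]
For $n\le M$, a sample from $f_M$ can be coupled with a sample from $f_\infty$ so that they differ with probability at most $CnM^{-3/2}\le Cn^{-1/2}$. Under $f_\infty$, the variable $n^{1/3}\bar Y$ converges in law to a non-degenerate symmetric stable law of index $3/2$. Since $\E\|F_n-F\|_\infty\le Cn^{-1/2}$, the law of $n^{1/3}(1+c_M)\{\hat q(\tau)-q(\tau)\}$ tends to this stable law in Kolmogorov distance, uniformly in $M\ge n$ and $\tau\in[\frac14,\frac34]$. A weak limit of normal laws is normal or degenerate, so the stable law is at a positive distance from the normal family. This proves (d). \qed

\begin{thebibliography}{99}

\bibitem[Bentkus and G\"otze(1996)]{BG}
Bentkus, V. and G\"otze, F. (1996). The Berry--Esseen bound for Student's statistic. \emph{Ann. Probab.}, 24:491--503.

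\bibitem[Buckley(1993)]{Buckley}
Buckley, S.~M. (1993). Summation conditions on weights. \emph{Michigan Math. J.}, 40:153--170.

\bibitem[Dorronsoro(1985)]{Dorronsoro}
Dorronsoro, J.~R. (1985). A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 95:21--31.

\bibitem[Dvoretzky et~al.(1956)]{DKW}
Dvoretzky, A., Kiefer, J., and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.}, 27:642--669.

\bibitem[Fefferman et~al.(1991)]{FKP}
Fefferman, R.~A., Kenig, C.~E., and Pipher, J. (1991). The theory of weights and the Dirichlet problem for elliptic equations. \emph{Ann. of Math.}, 134:65--124.

\bibitem[Ferger(2025)]{Ferger}
Ferger, D. (2025). Minimizers of U-processes and their domains of attraction. arXiv:2503.14467.

\bibitem[Friedman et~al.(1966)]{FKK}
Friedman, N., Katz, M., and Koopmans, L.~H. (1966). Convergence rates for the central limit theorem. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 56:1062--1065.

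\bibitem[Hall and Sheather(1988)]{HS}
Hall, P. and Sheather, S.~J. (1988). On the distribution of a Studentized quantile. \emph{J. Roy. Statist. Soc. Ser. B}, 50:381--391.

\bibitem[Heyde(1967)]{Heyde}
Heyde, C.~C. (1967). On the influence of moments on the rate of convergence to the normal distribution. \emph{Z. Wahrsch. Verw. Gebiete}, 8:12--18.

\bibitem[Huber(1964)]{Huber}
Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35:73--101.

\bibitem[Jones(1990)]{Jones}
Jones, P.~W. (1990). Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.}, 102:1--15.

\bibitem[Klass(1976)]{Klass}
Klass, M.~J. (1976). Toward a universal law of the iterated logarithm, Part I. \emph{Z. Wahrsch. Verw. Gebiete}, 36:165--178.

\bibitem[Lahiri and Sun(2009)]{LS}
Lahiri, S.~N. and Sun, S. (2009). A Berry--Esseen theorem for sample quantiles under weak dependence. \emph{Ann. Appl. Probab.}, 19:108--126.

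\bibitem[Maanan et~al.(2026)]{MDEO}
Maanan, S., Dermoune, A., El Ghini, A., and Ounaissi, D. (2026). Robust interpolated quantile estimators: asymptotic theory and efficiency. arXiv:2607.26714.

\bibitem[Orponen(2017)]{Orponen}
Orponen, T. (2017). Absolute continuity and $\alpha$-numbers on the real line. arXiv:1703.02935.

\bibitem[Reiss(1974)]{Reiss}
Reiss, R.-D. (1974). On the accuracy of the normal approximation for quantiles. \emph{Ann. Probab.}, 2:741--744.

\bibitem[Smirnov(1952)]{Smirnov}
Smirnov, N.~V. (1952). Limit distributions for the terms of a variational series. \emph{Amer. Math. Soc. Translation}, no.~67.

\bibitem[Topkis(1978)]{Topkis}
Topkis, D.~M. (1978). Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26:305--321.

\bibitem[Woodruff(1952)]{Woodruff}
Woodruff, R.~S. (1952). Confidence intervals for medians and other position measures. \emph{J. Amer. Statist. Assoc.}, 47:635--646.

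\end{thebibliography}

\end{document}
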